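\documentclass[a4paper,10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{geometry}
\usepackage[authoryear, round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Convergence of cyclical projections in context-specific graphical log-linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Stratified graphical models extend graphical log-linear models by letting two adjacent variables be independent in selected contexts. Their maximum likelihood estimates can be computed by imposing the restrictions on the observed table one at a time, in a cycle. The existing justification of this algorithm rests on the geometry of information projections. Here we give an elementary proof from three facts: a step never lowers the entropy, it preserves the log-likelihood of every member of the model, and a positive cell probability stays bounded away from zero. The last fact is needed, but not established, in the earlier argument. We obtain it from a short lemma on minimizers of linear functions. The proof allows empty cells, and it also shows that the estimate exists and is unique.
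\end{abstract}

\section{Introduction}

In a graphical model for a contingency table, a missing edge expresses an independence that holds for all values of the conditioning variables \citep{Lauritzen96}. The stratified graphical models (SGMs) of \citet{Nyman14a} also accommodate independencies that hold for only some of these values. Each restriction of an SGM can be fitted in closed form. The main theorem of \citet[Theorem 4]{Nyman14b} states that fitting the restrictions cyclically, starting from the observed distribution, produces the maximum likelihood (ML) estimate for the whole model.

Their proof follows \citet{Rudas98}. It attaches a linear set of distributions to each step and uses a theorem of \citet{Csiszar03} to identify the step with a minimum discrimination information projection onto that set. The Pythagorean identity and the assumed existence of the estimate then show that the steps become small. For the conclusion, the reader is referred to the compactness argument of \citet[Theorem 3.2]{Csiszar75}.

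This reference leaves one point open. In Csisz\'ar's setting the iterates $P_n$ occupy the second argument of the Kullback--Leibler divergence, and $P_n\to P$ always implies $D_{KL}(P,P_n)\to0$. For the present algorithm they occupy the first argument, and $D_{KL}(P_n,P)$ is infinite if a cell is positive under $P_n$ but vanishes in the limit. Such a loss of cells has to be excluded, even when the observed table is strictly positive. (These comments concern the arXiv version of \citet{Nyman14b}, on which we also rely for the description of Rudas's work.)

The corresponding question for chemical reaction networks is known as persistence, and it is the main difficulty in the global attractor conjecture; see \citet{Henriksson24} for the connection between such networks and ML estimation. \citet{Anderson11} treated a special case of the conjecture by sorting monomials according to their order of magnitude. General proofs are given in the preprints of \citet{Craciun26} and \citet{OpenAI26}. The latter, which is also the basis of \citet{Lv26}, builds a barrier from a finite family of affine functions. At each point with coordinates $h^{w_1},\ldots,h^{w_d}$, where $h$ is small, the smallest of these functions has a slope close to $w$.

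In this article we prove the theorem without any theory of information projections. Convergence and optimality follow in a few lines from a conservation property of the log-likelihood, once the loss of cells is excluded. To exclude it we borrow from \citet{OpenAI26} the idea of matching slopes with exponents, but we need only one linear function and no barrier. Lemma \ref{lem:slope}, which supplies this function, could be deduced from their affine approximation lemma. Its formulation and its much shorter direct proof are, to our knowledge, new.

Section 2 fixes the model, and Section 3 defines the projections and proves the conservation property. Section 4 contains the proof of convergence, and Section 5 compares it with the earlier arguments. An appendix explains how a stratum is to be read when there are empty cells.

\section{Stratified graphs and their distributions}

Let $G=(\Delta,E)$ be a chordal graph whose nodes index variables $X_\delta$ with finite outcome spaces. \citet{Nyman14b} take the variables to be binary, but we do not need this. An element $x$ of the joint outcome space $\mathcal{X}_\Delta$ is called a \textit{cell}, and $P(x_A)$ denotes a marginal probability. The \textit{support} of $P$ is the set of cells with $P(x)>0$. We use the conventions $0/0=0$, $\log 0=-\infty$ and $0\log0=0$.

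Write $\Theta_G$ for the set of distributions under which $X_A\perp X_B\mid X_S$ whenever $S$ separates $A$ from $B$ in $G$. Let $\mathcal{C}(G)$ be the maximal cliques of $G$, and let $\mathcal{S}(G)$ be the separators of a junction tree, counted with multiplicity. We use two textbook facts on chordal graphs, neither of which requires positivity \citep[Sections 3.2 and 4.4]{Lauritzen96}. First, a distribution $Q$ belongs to $\Theta_G$ if and only if $Q(x)=\prod_{C\in\mathcal{C}(G)}f_C(x_C)$ for some non-negative functions $f_C$. Second, for every distribution $P$, the expression
\begin{equation}
\label{eq:graph}
\frac{\prod_{C\in\mathcal{C}(G)}P(x_C)}{\prod_{S\in\mathcal{S}(G)}P(x_S)}
\end{equation}
defines a member of $\Theta_G$ with the same clique marginals as $P$.

\begin{definition}
Stratified graph (SG). For an edge $\{\delta,\gamma\}$, let $L_{\{\delta,\gamma\}}$ be the set of common neighbors of $\delta$ and $\gamma$. An instance is an edge together with an outcome $x_{L_{\{\delta,\gamma\}}}$, called its context. An SG is a pair $G_L=(G,L)$, where $L$ is a set of instances. The contexts attached to one edge form its stratum.
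\end{definition}

Given an instance, let $\Omega$ consist of the nodes outside $L_{\{\delta,\gamma\}}\cup\{\delta,\gamma\}$. Fixing the context and an outcome $x_\Omega$ leaves a two-way table of cell probabilities, with rows indexed by $x_\delta$ and columns by $x_\gamma$. We call these the \textit{tables of the instance}.

\begin{definition}
\label{def:model}
Distributions of an SG. Number the instances in $L$ by $1,\ldots,m$. For $i\le m$, let $\Theta_i$ be the set of distributions for which every table of instance $i$ has rank at most one, that is, $X_\delta$ and $X_\gamma$ are independent within each table. Put $\Theta_{m+1}=\Theta_G$. The distributions satisfying the restrictions of $G_L$ form the set $\Theta=\Theta_1\cap\cdots\cap\Theta_{m+1}$.
\end{definition}

Each $\Theta_i$ is closed, since it is defined by polynomial equations. Definition \ref{def:model} gives the restrictions in the form in which \citet[Section 4]{Nyman14b} impose them. They also state them with $X_\Omega$ summed out, and Appendix A shows how the result carries over to that form.

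\section{Projections and the log-likelihood}

The projection $T_{m+1}$ maps $P$ to the distribution \eqref{eq:graph}. For $i\le m$, the projection $T_i$ replaces each table $(\theta_{j,k})$ of instance $i$ by
\begin{equation}
\label{eq:table}
\hat\theta_{j,k}=\theta_{j,+}\,\theta_{+,k}\,/\,\theta_{+,+},
\end{equation}
where $+$ denotes summation over an index, and leaves all other cells unchanged. The new table has rank at most one and the same row and column sums as the old one. Thus $T_iP\in\Theta_i$ for every $i$. Starting from the observed distribution $P_0$, the algorithm computes
\begin{equation}
\label{eq:cycle}
P_n=T_iP_{n-1},\qquad i\equiv n \pmod{m+1},\qquad n=1,2,\ldots
\end{equation}

For two distributions put
\[
\ell(P,Q)=\sum_{x\in\mathcal{X}_\Delta}P(x)\log Q(x)\in[-\infty,0].
\]
The log-likelihood of $Q$ is the sample size times $\ell(P_0,Q)$, so an ML estimate is a maximizer of $\ell(P_0,\cdot)$ over $\Theta$. The entropy $H(P)=-\ell(P,P)$ lies between $0$ and $\log|\mathcal{X}_\Delta|$. The divergence satisfies Pinsker's inequality \citep[Lemma 11.6.1]{Cover06},
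\begin{equation}
\label{eq:pinsker}
D_{KL}(P,Q)=\ell(P,P)-\ell(P,Q)\ \ge\ \tfrac12\Big(\sum_x|P(x)-Q(x)|\Big)^2 .
\end{equation}

\begin{lemma}
\label{lem:conserve}
For every distribution $P$ and every $Q\in\Theta_i$ we have $\ell(T_iP,Q)=\ell(P,Q)$. Moreover, the support of $T_iP$ contains that of $P$.
\end{lemma}

\begin{proof}
If $i=m+1$, write $Q=\prod_Cf_C$. Then $\ell(P,Q)=\sum_C\sum_{x_C}P(x_C)\log f_C(x_C)$, which depends on $P$ only through its clique marginals. If $i\le m$, then $Q$ has the form $f(x_\delta)g(x_\gamma)$, with $f,g\ge0$, on each table of the instance. The contribution of that table to $\ell(P,Q)$ therefore depends on $P$ only through its row and column sums. No term equals $+\infty$, so these regroupings remain valid in the presence of zeros. In both cases $T_i$ preserves the sums concerned, which proves the identity. Taking $Q=T_iP$ gives $\ell(P,T_iP)=-H(T_iP)>-\infty$, which proves the claim on supports.
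\end{proof}

\section{Convergence of the cyclical projections}

\subsection{A lower bound for the cell probabilities}

A single projection can make a small cell much smaller. For example, \eqref{eq:table} turns a $2\times2$ table with entries $1-3\epsilon,\epsilon,\epsilon,\epsilon$ into one with an entry $4\epsilon^2$. To show that this cannot continue indefinitely, we look for a linear function whose coefficients are the orders of magnitude of the entries of its own minimizers. We find it by raising the coefficients together from zero, and leaving each one behind when it has reached the right value. Logarithms of vectors are taken entrywise.

\begin{lemma}
\label{lem:slope}
Let $\mathcal{Y}$ be a finite set, let $0<h_k<1$ with $h_k\to0$, and let $A_k\subset[h_k,1]^{\mathcal{Y}}$ be finite and non-empty for $k=1,2,\ldots$ There is a vector $r\in\mathbb{R}^{\mathcal{Y}}$ with the following property. If $p_k$ minimizes $z\mapsto r\cdot z$ over $A_k$ for every $k$, then a subsequence of $\log p_k/\log h_k$ converges to $r$.
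\end{lemma}

\begin{proof}
To avoid extracting subsequences repeatedly, we take limits along a fixed free ultrafilter $\mathcal{U}$ on the positive integers. Every sequence in a compact metric space has such a limit, this limit is also the limit of an ordinary subsequence, and the operation commutes with continuous maps. Define the \textit{order} of a non-negative sequence $u=(u_k)$ by
\[
v(u)=\lim_{\mathcal{U}}\frac{\log u_k}{\log h_k}\in[-\infty,\infty].
\]
Thus $(h_k^a)$ has order $a$, the zero sequence has order $\infty$, and $u\le u'$ implies $v(u)\ge v(u')$. Since $h_k\to0$, and a sum of two terms lies between their maximum and twice their maximum,
\begin{equation}
\label{eq:rules}
v(cu)=v(u)\ \text{ for constant } c>0,\qquad v(u+u')=\min\{v(u),v(u')\}.
\end{equation}

A \textit{selection} is a sequence $p=(p_k)$ with $p_k\in A_k$. Operations on sequences are termwise, and $p(I)=\sum_{x\in I}p(x)$. Note that $0\le v(p(x))\le1$. For $r\in\mathbb{R}^{\mathcal{Y}}$, let $\mu(r)$ be the sequence of minima $\min_{z\in A_k}r\cdot z$, and let $e(r,p)=r\cdot p-\mu(r)\ge0$ be the excess of $p$. For real $a\ge0$ put
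\[
N(r,a)=\{p: v(e(r,p))>a\},\qquad J(p,a)=\{x\in\mathcal{Y}: v(p(x))>a\}.
\]
The set $N(r,a)$ consists of near-minimizers and contains every selection of exact minimizers. Call the pair $(r,a)$ \textit{matched} if
\[
r(x)=\min\{v(p(x)),a\}\qquad\text{for all } p\in N(r,a) \text{ and } x\in\mathcal{Y}.
\]

The pair $(0,0)$ is matched. Given a matched pair $(r,a)$, choose $q\in N(r,a)$ for which $I=J(q,a)$ has the largest size. If $I$ is empty, then $v(p(x))=r(x)$ for all $p\in N(r,a)$ and all $x$, so $r$ has the required property. It therefore suffices to show that if $I$ is non-empty, there is a matched pair for which this largest size is smaller.

If $I$ is non-empty, then $a<1$ and $r=a$ on $I$. For $a\le t\le2$, let $r_t$ equal $t$ on $I$ and $r$ elsewhere, so that $r_a=r$. Put
\[
d(t)=\mu(r_2)-\mu(r_t)\ge0,\qquad \psi(t)=v(d(t)).
\]
The function $\psi$ is non-decreasing and $\psi(2)=\infty$. Also $\psi(1)\le1$, because the $k$th term of $d(1)$ is at least $h_k$. For every selection $p$ and $a\le s<t\le2$, the definitions give
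\[
d(s)+e(r_t,p)=d(t)+e(r_s,p)+(t-s)\,p(I).
\]
All five terms are non-negative, so \eqref{eq:rules} yields
\begin{equation}
\label{eq:key}
\min\{\psi(s),\,v(e(r_t,p))\}=\min\{\psi(t),\,v(e(r_s,p)),\,v(p(I))\}.
\end{equation}
For $p=q$ and $(s,t)=(a,2)$ the right side exceeds $a$, so $\psi(a)>a$. Let $b$ be the infimum of the set $\{t\in[a,1]:\psi(t)\le t\}$, which contains $1$. Every $t$ in this set satisfies $\psi(a)\le\psi(b)\le\psi(t)\le t$. Hence
\[
a<b,\qquad \psi(b)\le b,\qquad \psi(s)>s\ \text{ for } a\le s<b .
\]

Now let $p\in N(r_b,b)$. For $t=b$ and $a\le s<b$ the left side of \eqref{eq:key} exceeds $s$, and so does each term on the right. Taking $s=a$ gives $p\in N(r,a)$, and letting $s$ increase to $b$ gives $v(p(I))\ge b$. For $(s,t)=(b,2)$ the left side is at most $b$, while the first two terms on the right exceed $b$, so $v(p(I))\le b$. Therefore
\[
\min_{x\in I}v(p(x))=b>a .
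\]
In particular $J(p,a)\supseteq I$, and the choice of $q$ forces $J(p,a)=I$. Since $(r,a)$ is matched, it follows that $v(p(x))=r(x)\le a$ for $x\notin I$. These statements, on $I$ and off $I$, show that $(r_b,b)$ is matched and that $J(p,b)$ is a proper subset of $I$ for every $p\in N(r_b,b)$. This completes the proof.
\end{proof}

\begin{lemma}
\label{lem:bound}
There are a set of cells $\mathcal{Y}$, an index $n_0$ and a constant $c>0$ such that, for all $n\ge n_0$, the distribution $P_n$ has support $\mathcal{Y}$ and satisfies $P_n\ge c$ on $\mathcal{Y}$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:conserve} the supports never shrink, so they equal a fixed set $\mathcal{Y}$ from some index $n_0$ on. Regard these iterates as vectors in $\mathbb{R}^{\mathcal{Y}}$. Let $A_k=\{P_{n_0},\ldots,P_{n_0+k}\}$, and let $h_k$ be the smallest entry occurring in $A_k$. If the lower bound fails, then $h_k\to0$. In that case $|\mathcal{Y}|\ge2$, so $h_k<1$, and Lemma \ref{lem:slope} provides a vector $r$. We have $r\ne0$. Otherwise every member of $A_k$ would be a minimizer, and we could choose $p_k$ so that $\log p_k/\log h_k$ always has an entry equal to $1$.

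Let $n_k$ be the \textit{first} index $n\in\{n_0,\ldots,n_0+k\}$ at which $r\cdot P_n$ attains its minimum over this range. Pass to a subsequence along which $\log P_{n_k}/\log h_k\to r$. Since $\log P_{n_0}/\log h_k\to0\ne r$, we may assume that $n_k>n_0$ throughout. Since there are finitely many projections, we may also assume that all the steps $n_k$ use the same $T_i$.

Fix one index $n=n_j$ from this subsequence. Every $P_{n_k}$ in the subsequence belongs to $\Theta_i$, so Lemma \ref{lem:conserve} gives
\[
(P_n-P_{n-1})\cdot\log P_{n_k}=0 .
\]
Dividing by $\log h_k$ and letting $k\to\infty$ gives $r\cdot P_{n-1}=r\cdot P_n$. This contradicts the choice of $n_j$ as the first minimizing index.
\end{proof}

\subsection{The maximum likelihood estimate}

The theorem of \citet{Nyman14b} now follows, with no assumption on the observed distribution.

\begin{theorem}
\label{th:main}
For every SG $G_L$ and every observed distribution $P_0$, the cyclical projections \eqref{eq:cycle} converge. Their limit $\hat P$ satisfies all the restrictions of $G_L$ and is the unique maximizer of the likelihood over $\Theta$.
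\end{theorem}

\begin{proof}
Lemma \ref{lem:conserve} with $P=P_{n-1}$ and $Q=P_n$ gives
\begin{equation}
\label{eq:entropy}
D_{KL}(P_{n-1},P_n)=H(P_n)-H(P_{n-1}).
\end{equation}
The entropy is bounded, so these non-negative terms have a finite sum, and $P_n-P_{n-1}\to0$ by \eqref{eq:pinsker}. Let $\hat P$ be the limit of any convergent subsequence of $(P_n)$. Each closed set $\Theta_i$ is visited in every cycle of $m+1$ steps, so $\hat P\in\Theta$.

Let $Q\in\Theta$. By Lemma \ref{lem:conserve}, $\ell(P_n,Q)=\ell(P_0,Q)$ for all $n$. By Lemma \ref{lem:bound}, $\hat P$ and all $P_n$ with $n\ge n_0$ have the same support $\mathcal{Y}$. It follows that $\ell(\hat P,Q)=\ell(P_0,Q)$: this holds by continuity if $Q$ is positive on $\mathcal{Y}$, and otherwise both sides are $-\infty$. Applying this equality to both $\hat P$ and $Q$, we obtain
\[
\ell(P_0,\hat P)-\ell(P_0,Q)=\ell(\hat P,\hat P)-\ell(\hat P,Q)=D_{KL}(\hat P,Q),
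\]
which is positive unless $Q=\hat P$. Thus $\hat P$ is the unique ML estimate. All convergent subsequences of the bounded sequence $(P_n)$ therefore have the same limit, and so $P_n\to\hat P$.
\end{proof}

By Lemmas \ref{lem:conserve} and \ref{lem:bound}, the support of $\hat P$ is the union of the supports of the iterates. The estimate thus has finite log-linear parameters exactly when some iterate is strictly positive. In particular, this holds whenever the observed table has no empty cell.

\section{Discussion}

In the argument of \citet{Nyman14b}, the linear sets, the second kind of projection, the theorem of \citet{Csiszar03} and the Pythagorean identities lead to the statement that the steps become small. Here that statement comes from \eqref{eq:entropy}, which only regroups the terms of a finite sum. The same regrouping identifies the limit, so the existence of the estimate does not have to be known beforehand. The outside inputs are Pinsker's inequality, limits along an ultrafilter and the two facts on chordal graphs in Section 2.

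The rest of the work goes into Lemma \ref{lem:bound}, which has no counterpart in the earlier argument. Its conclusion is implied by the theorem: if the limit is an ML estimate, then $\ell(P_n,\hat P)=\ell(P_0,\hat P)$ is finite, so no cell is lost. The shortest earlier tool for this purpose that we know of is the affine approximation lemma of \citet[Section 2]{OpenAI26}. Its proof constructs nested families of affine functions by induction on the dimension, extends each family by compactness, and glues the families along a cover by intervals. That construction yields an invariant region, which is more than we need. For a single sequence of iterates it can be replaced by three uses of the identity \eqref{eq:key}.

Our proof gives no explicit value for the constant in Lemma \ref{lem:bound}. Finding one, together with a bound on the number of cycles needed for a given accuracy, would be useful when many SGs are fitted in a model search.

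\begin{appendix}

\section*{Appendix A}
The two forms of the restriction imposed by an instance.
\newline\newline
Let $\Theta^*$ be the set of distributions in $\Theta_G$ that satisfy $X_\delta\perp X_\gamma\mid X_{L_{\{\delta,\gamma\}}}=x_{L_{\{\delta,\gamma\}}}$ for every instance. This asks that the \textit{marginal table}, the sum over $x_\Omega$ of the tables of the instance, has rank at most one. We show that $\Theta^*\subseteq\Theta$ and that the two sets have the same strictly positive members.

Delete from $G$ the edge $\{\delta,\gamma\}$ and the nodes in $L_{\{\delta,\gamma\}}$. Then $\delta$ and $\gamma$ lie in different components. Otherwise a shortest path between them would have at least two interior nodes, and together with the deleted edge it would form a chordless cycle in $G$. Let $A\cup\{\delta\}$, with $A\subseteq\Omega$, be the component of $\delta$, and put $B=\Omega\setminus A$. The only edge of $G$ between $A\cup\{\delta\}$ and $B\cup\{\gamma\}$ is $\{\delta,\gamma\}$. With the context fixed, the clique factorization of any $Q\in\Theta_G$ therefore reads
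\[
Q(x)=f(x_\delta,x_\gamma)\,g_1(x_\delta,x_A)\,g_2(x_\gamma,x_B)
=Q(x_\delta,x_\gamma,x_{L_{\{\delta,\gamma\}}})\,
\frac{g_1(x_\delta,x_A)}{\sum_{y_A}g_1(x_\delta,y_A)}\,
\frac{g_2(x_\gamma,x_B)}{\sum_{y_B}g_2(x_\gamma,y_B)} .
\]
Each table of the instance is thus the marginal table with its rows and columns rescaled. Rescaling cannot increase the rank. If $Q$ is strictly positive, so are the scale factors, and the rank is unchanged. This proves both claims.

By Theorem \ref{th:main}, the limit $\hat P$ is consequently the unique ML estimate in $\Theta^*$ whenever it belongs to $\Theta^*$. It does so if $P_0$, or any later iterate, is strictly positive.

For arbitrary $P_0$ the limit need not belong to $\Theta^*$. Let $G$ have the maximal cliques $\{1,2,3\}$ and $\{2,4\}$, with the single context $X_1=1$ on the edge $\{2,3\}$. Let $P_0$ give probability $1/2$ to each of the cells $(1,0,0,0)$ and $(1,1,1,1)$. Then $P_0\in\Theta_G$, and each table of the instance has a single non-zero entry. Both projections leave $P_0$ unchanged, although $X_2$ and $X_3$ are dependent given $X_1=1$. For the theorem to hold for all observed distributions, the restrictions must therefore be read in the form that the algorithm imposes, as in Definition \ref{def:model}.

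\end{appendix}

\end{document}
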